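# A FREQUENCY WINDOW OF POSTERIOR INCONSISTENCY FOR THE SQUARED EXPONENTIAL PRIOR IN THE INVERSE SOURCE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source in the unit ball of $\mathbb R^3$ is observed through its far field at all wave numbers in $(0,k)$, in white noise of level $N^{-1/2}$. Enlarging $k$ makes this inverse problem more stable. We show that it can nevertheless destroy the consistency of Bayesian inference. Take the squared exponential Gaussian prior with any fixed length scale, and let $k=k(N)\ge1$ be nondecreasing. The posterior is $L^2$-consistent at every smooth source if and only if, for all large $N$, either $k\lesssim(\log N)^{1/2}$ or $k\gtrsim(\log N)^2/(\log\log N)^3$. Otherwise it escapes to infinity along a subsequence for a Baire-generic smooth source. When $k\simeq\log N/\log\log N$, it does so even for some real-analytic sources. The proofs rest on a bound for the posterior mean operator that is uniform in $k$, and on a lower bound of the same exponential order along subsequences.

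*2020 Mathematics Subject Classification.* 35R30, 62G20, 35R25, 33E10.

*Key words and phrases.* Inverse source problem, posterior consistency, squared exponential prior, increasing resolution, Runge phenomenon.

## 1. Introduction

Let $B$ be the unit ball of $\mathbb R^3$. At wave number $\kappa$, a real source $f\in L^2(B)$ radiates the outgoing solution of $-(\Delta+\kappa^2)u=f$. With the normalization of [KW25], its far-field pattern is $\hat f(\kappa\hat x)$, where $\hat x\in\mathcal S^2$ and $\hat f(\xi)=\int_Be^{-i\xi\cdot y}f(y)\,dy$. The wave numbers $0<\kappa<k$ together define a forward map $G_k:L^2(B)\to L^2((0,k)\times\mathcal S^2)$, with
$$\|G_kf\|^2=\int_{|\xi|<k}|\xi|^{-2}|\hat f(\xi)|^2\,d\xi .$$
It is injective and bounded uniformly in $k$. We regard the data space as a real Hilbert space with white noise $W$, and observe
$$Y=G_kf_0+N^{-1/2}W .$$

The problem is severely ill-posed, and its stability improves as $k$ grows [BLT10, CIL16, IN20, KSZ24]. Kow and Wang [KW25] gave a Bayesian version of this phenomenon. They proved frequency dependent contraction rates and proposed the range $k(N)\sim\log N/(12\log\log N)$; see their (3.14). Their priors are defined through the singular basis of $G_k$, so they change whenever $k$ does. A similar diagonal structure is used in [KvdVvZ11, Ray13, ASZ14], and [ALS13, GvdVY20] replace it by conditions linking the prior to the forward map.

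We ask whether a wider range still helps when the prior is chosen independently of the experiment. Throughout, $\Pi$ is the centered Gaussian process on $B$ with the squared exponential covariance
$$\exp\big(-|x-y|^2/(2b^2)\big),\qquad b>0\text{ fixed}.$$
It has full support in $L^2(B)$, and it is consistent for smooth functions in direct regression [vdVvZ11]. The answer is governed by
$$m=\frac{\log N}{\log\log N},\qquad \mu=\min\Big\{\frac{k^2}{m},\frac{m^2}{k}\Big\}.$$
For nondecreasing $k(N)$, we prove that consistency at all smooth sources is equivalent to $\mu=O(\log m)$. Consistency at all real-analytic sources is equivalent to $\mu=o(m)$. For example, when $k=(\log N)^\gamma$, consistency fails at some smooth source exactly for $1/2<\gamma<2$. The model is linear and correctly specified, and discarding the higher frequencies restores consistency.

The mechanism is as follows. The posterior mean behaves like a least-squares fit by polynomials of degree comparable to $m$. If $k\gg m^2$, the data see all such polynomials well. If $k\ll m$, the fit is effectively made with the weight $\exp(-ck^2|x|^2/m)$, which is harmless for small $k$. In between, the fit neglects the outer part of the ball and overshoots there.

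The closest earlier work concerns polynomial reconstruction from Fourier coefficients. Hrycak and Gröchenig [HG10] showed that degree $d$ is stable with order $d^2$ coefficients. Adcock, Hansen and Shadrin [AHS14] showed that order $k$ coefficients amplify data errors by at least $e^{cd^2/k}$. They conjectured the reverse bound and a Runge-type divergence. Lemma 5.1 is a counterpart of that reverse bound for a continuous band, and part of Lemma 6.1 adapts their construction.

Our result does not follow from amplification of data errors. That amplification decreases with $k$, and the divergence found here comes from the noiseless part of the data. Related phenomena are the nonconvergence of least-squares projection [Sei80], the Runge phenomenon for Gaussian kernel interpolation [PD05], and the inconsistent posteriors of [DF86].

Section 2 states the bounds for the posterior mean, and Section 3 their statistical consequences. Section 4 collects preliminaries. The proofs occupy Sections 5–7.

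**Notations.** Always $k\ge1$, and $N$ is a sufficiently large integer. The constants $c,C>0$, and those implied by $\lesssim$ and $\simeq$, may depend on $b$ but not on $k$ or $N$. Unmarked norms, inner products and distances are those of $L^2$. The space of polynomials of degree at most $d$ is $\mathcal P_d$. Note that $\mu\le\min\{k,m\}$ and $m\log m\sim\log N$.

## 2. Norm of the posterior mean operator

Let $\mathbb H$ be the reproducing kernel Hilbert space of $\Pi$. Put
$$\mathcal E(g,h)=\langle g,h\rangle_{\mathbb H}+N\langle G_kg,G_kh\rangle,\qquad \mathcal E(h)=\mathcal E(h,h).$$
The posterior mean for the noiseless data $G_kf$ is the element $Tf=T_{k,N}f\in\mathbb H$ determined by
$$\mathcal E(Tf,h)=N\langle G_kf,G_kh\rangle\qquad\text{for all }h\in\mathbb H. \tag{2.1}$$
By the Cauchy–Schwarz inequality,
$$\mathcal E(Tf-h)^{1/2}\le\|h\|_{\mathbb H}+\sqrt N\|G_k(f-h)\|\qquad\text{for all }h\in\mathbb H. \tag{2.2}$$
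If the prior covariance commuted with $G_k^*G_k$, then $T$ would be a contraction of $L^2(B)$.

### 2.1. Upper bounds and a stability result

**Theorem 2.1.** *There are $C,N_0$, depending only on $b$, such that for all $k\ge1$ and $N\ge N_0$,*
$$\|T_{k,N}\|_{L^2(B)\to L^2(B)}\le m^Ce^{C\mu}, \tag{2.3}$$
$$\|h\|^2\le N^{-1/5}\mathcal E(h)\qquad\text{for all }h\in\mathbb H. \tag{2.4}$$

### 2.2. Lower bounds and an instability result

Given a sequence $k(N)$, we write $m_N,\mu_N,T_N$ for the corresponding quantities.

**Theorem 2.2.** *Let $k(N)$ be nondecreasing, with $\mu_N/\log m_N$ unbounded. Then there is an infinite set $\mathcal N$ along which $\mu_N/\log m_N\to\infty$, and there are radial $f_N\in\mathbb H$, $N\in\mathcal N$, with*
$$\|f_N\|\le e^{-c\mu_N},\qquad\|f_N\|_{\mathbb H}\le C\sqrt N,\qquad\|T_Nf_N\|\ge\tfrac14(\log N)^{-2}. \tag{2.5}$$
*In particular, $\log\|T_N\|\simeq\mu_N$ for large $N\in\mathcal N$. If $\limsup\mu_N/m_N>0$, one can also arrange $\inf_{\mathcal N}\mu_N/m_N>0$.*

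## 3. Consistency of the Bayesian inference

We call the posterior $\Pi_N(\cdot|Y)$ *consistent at* $f_0$ if $\mathbb E_{f_0}\Pi_N(\|f-f_0\|>\eta\,|Y)\to0$ for every $\eta>0$.

### 3.1. Contraction rates

**Theorem 3.1.** *For all $k\ge1$, $N\ge N_0(b)$ and $f_0\in L^2(B)$,*
$$\mathbb E_{f_0}\int\|f-Tf_0\|^2\,d\Pi_N(f|Y)\le CN^{-1/10}, \tag{3.1}$$
$$\Big(\mathbb E_{f_0}\int\|f-f_0\|^2\,d\Pi_N(f|Y)\Big)^{1/2}\le m^Ce^{C\mu}\operatorname{dist}(f_0,\mathcal P_{m/20})+N^{-1/50}(1+\|f_0\|). \tag{3.2}$$

By (3.1) the posterior is always sharply concentrated, whether or not it is near the truth.

### 3.2. The window of inconsistency

Let $\mathcal D$ be the Fréchet space of real $C^\infty(\mathbb R^3)$ functions supported in $\overline B$.

**Theorem 3.2.** *Let $k(N)$ be nondecreasing. The posterior is consistent at every $f_0\in C^\infty(\overline B)$ if and only if there is $K$ such that, for all large $N$,*
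$$k(N)\le K(\log N)^{1/2}\qquad\text{or}\qquad k(N)\ge\frac{(\log N)^2}{K(\log\log N)^3}. \tag{3.3}$$
*If (3.3) fails, then for every $f_0$ in a residual subset of $\mathcal D$ there is a subsequence along which $\mu_N/\log m_N\to\infty$ and*
$$\mathbb E_{f_0}\Pi_N\big(\|f\|\le e^{c\mu_N}\,\big|\,Y\big)\to0. \tag{3.4}$$

**Theorem 3.3.** *Let $k(N)$ be nondecreasing. The posterior is consistent at every $f_0$ that is real-analytic near $\overline B$ if and only if $\mu_N=o(m_N)$. If this condition fails, some such $f_0$ satisfies (3.4) along a subsequence on which $\mu_N/m_N$ is bounded below by a positive constant.*

The range proposed in [KW25] is nondecreasing and asymptotic to $m/12$. Theorems 3.1 and 3.3 therefore give the following.

**Corollary 3.4.** *For this range there are a source $f_0$, real-analytic near $\overline B$, and $c>0$ with the following properties. The posterior based on all the data is at distance at least $N^{c/\log\log N}$ from $f_0$, with probability tending to one along a subsequence. The posterior based only on $\kappa<1$ contracts to $f_0$ at rate $N^{-c/\log\log N}$.*

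**Remark 3.5.** There is no conflict with [KW25], whose priors are adapted to $k$. We make no claim for length scales that vary with $N$ or carry a hyperprior. Monotonicity of $k(N)$ is used only for the negative results.

## 4. Structure of the prior and of the forward map

Fix a real orthonormal basis of spherical harmonics. Let $H$ be the homogeneous extension of one of them, of degree $\ell$. The corresponding *sector* consists of the functions $H(x)F(|x|^2)$. We identify such a function with $F(s)$, so that
$$\|F\|^2=\tfrac12\int_0^1F(s)^2s^{\ell+1/2}\,ds .$$
Distinct sectors are orthogonal for $\|\cdot\|$, $\|\cdot\|_{\mathbb H}$ and $\|G_k\cdot\|$, so $T$ preserves each sector. All constants below are independent of the sector.

Let $d_j=\ell+2j$, and let $\pi_j(s)$ be the monic orthogonal polynomials of the sector. Their norms
$$\eta_j=(2d_j+3)^{-1/2}\binom{d_j+1/2}{j}^{-1}$$
decrease with $j$, and $\log\eta_j=O(d_j+1)$. The functions $Z_j=\pi_j/\eta_j$ are the Zernike polynomials. By Rodrigues' formula, $\langle F,\pi_j\rangle/\eta_j^2$ is an average of $F^{(j)}/j!$ over $[0,1]$. Hence
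$$|\langle F,Z_j\rangle|\le\eta_j\max_{[0,1]}|F^{(j)}|/j!. \tag{4.1}$$
Let $P_j$ be the orthogonal projection onto $\operatorname{span}\{Z_0,\dots,Z_{j-1}\}$. Put $\omega=e^{-|x|^2/(2b^2)}$ and $U_j=\omega\operatorname{ran}P_j$. By Taylor's formula,
$$\omega^{\pm1}\text{ is uniformly within }(C/n)^n\text{ of a polynomial of degree }n\text{ in }s\in[0,1]. \tag{4.2}$$

**Lemma 4.1.** *In each sector, $\|\omega F\|_{\mathbb H}^2\simeq\sum_j\tau_j^{-2}\langle F,Z_j\rangle^2$, where*
$$\frac{\tau_{j+1}}{\tau_j}\le\frac1{2b^2(j+1)},\qquad\log\frac1{\tau_j}=\tfrac12d_j\log(d_j+1)+O(d_j+1). \tag{4.3}$$
*Consequently, within a sector,*
$$\|h\|_{\mathbb H}\lesssim\|h\|/\tau_{j-1}\ \ (h\in U_j),\qquad\operatorname{dist}(h,U_j)\lesssim\tau_j\|h\|_{\mathbb H}\ \ (h\in\mathbb H). \tag{4.4}$$
*Moreover, every $h\in\mathbb H$ is entire, and its Taylor polynomial $h_d$ of degree $d$ satisfies*
$$|h(z)-h_d(z)|\le(C/d)^{d/2}\|h\|_{\mathbb H}\qquad(z\in\mathbb C^3,\ |z|\le2). \tag{4.5}$$

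*Proof.* The covariance is $\omega(x)\omega(y)e^{x\cdot y/b^2}$, so
$$\Big\|\omega\sum a_\alpha x^\alpha\Big\|_{\mathbb H}^2=\sum b^{2|\alpha|}\alpha!\,a_\alpha^2 .$$
This gives $|h(z)|\le e^{|z|^2/b^2}\|h\|_{\mathbb H}$. Cauchy's estimate at radius $4\sqrt d$ yields (4.5).

In a sector the same formula reads $\|\omega\sum a_js^j\|_{\mathbb H}^2=\sum w_j^2a_j^2$, with
$$w_j^2=b^{2d_j}2^jj!\,(2\ell+2j+1)!!/(4\pi).$$
Thus $w_{j+1}/w_j\ge2b^2(j+1)$. The coefficient of $s^j$ in $\pi_{j+i}$ has modulus at most $\binom{j+i}{i}$, because all zeros lie in $(0,1)$. By (4.1), the same bound holds for the coefficient of $\pi_j$ in $s^{j+i}$. Since
$$\binom{j+i}{i}\frac{w_j}{w_{j+i}}\le\frac{(2b^2)^{-i}}{i!},$$
both changes of basis are bounded in the weighted $\ell^2$ norm. Take $\tau_j=\eta_j/w_j$. Stirling's formula gives the second relation in (4.3). □

**Lemma 4.2.** *For $f\in L^2(B)$,*
$$k^{-1}\|\hat f\|_{L^2(|\xi|<k)}\le\|G_kf\|\le m^C\|\hat f\|_{L^2(|\xi|<k)}+N^{-2}\|f\|. \tag{4.6}$$

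*Proof.* Only the upper bound on $|\xi|<1$ needs an argument. There $\hat f$ is within $C\|f\|/D!$ of a polynomial of degree $D=\lceil\log N\rceil$. The supremum of that polynomial is at most $CD^3$ times its $L^2$ norm, and $|\xi|^{-2}$ is integrable. □

## 5. Proofs of theorems in Section 2.1

### 5.1. Wide frequency ranges

**Lemma 5.1.** *For every $\epsilon>0$ there is $C_\epsilon$ such that, for $d\ge2$, $k\ge\epsilon d$ and $p\in\mathcal P_d$,*
$$\|p\|_{L^2(B)}\le d^{C_\epsilon}e^{C_\epsilon d^2/k}\|G_kp\|.$$

*Proof.* First let $p$ be a polynomial of degree at most $d$ on $(-1,1)$, with norm one. Put $\varepsilon=\max_{[-k,k]}|\hat p|$. We claim that
$$\varepsilon\ge d^{-C_\epsilon}e^{-C_\epsilon d^2/k}. \tag{5.1}$$
Integration by parts gives
$$\hat p(\xi)=e^{i\xi}q_-(1/\xi)-e^{-i\xi}q_+(1/\xi),\qquad q_\pm(w)=\sum_rp^{(r)}(\pm1)(-iw)^{r+1}.$$
Markov's inequality gives $|p^{(r)}(\pm1)|\le d^{2r}\|p\|_\infty/r!$. Hence $|q_\pm(w)|\le Cd|w|e^{d^2|w|}$.

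Suppose $k\ge Kd$, with $K$ a large absolute constant. The function $e^{i\xi}\hat p(\xi)$ is bounded by $\sqrt2$ in the upper half-plane. By the two-constants theorem it is $O(\varepsilon^\vartheta)$ on $i[k,2k]$, where $\vartheta>0$ is absolute. So $|q_+|\lesssim\varepsilon^\vartheta+e^{-k}$ on $-i[\frac1{2k},\frac1k]$.

Apply the two-constants theorem in the disc $|w|<2/k$ slit along this segment, and then Schwarz's lemma. After decreasing $\vartheta$,
$$|q_+(w)|\lesssim k|w|\,e^{2d^2/k}(\varepsilon^\vartheta+e^{-k})^\vartheta\qquad(|w|\le1/k).$$
By reflection the same holds for $q_-$. Plancherel's identity now gives
$$1\lesssim k\varepsilon^2+ke^{4d^2/k}(\varepsilon^\vartheta+e^{-k})^{2\vartheta}.$$
For large $K$ the contribution of $e^{-k}$ is absorbed. This proves (5.1) for $Kd\le k\le Kd^2$, and larger $k$ follow by monotonicity.

If $\epsilon d\le k\le Kd$, use $|\hat p|\le\sqrt2e^{2Kd}$ on the disc $|\xi|\le2Kd$. The two-constants theorem gives $\max_{[-Kd,Kd]}|\hat p|\lesssim e^{2Kd}\varepsilon^{\vartheta(\epsilon)}$. So (5.1) follows from the case $k=Kd$.

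Now let $p\in\mathcal P_d$ have norm one in $L^2(B)$. We may assume $k\le C_\epsilon d^2$. The Radon transform $p_{\hat x}(t)=\int_{B\cap\{y\cdot\hat x=t\}}p$ is a polynomial of degree at most $d+2$ that vanishes at $\pm1$. Its Fourier transform is $\hat p(\kappa\hat x)$, so
$$\int_{\mathcal S^2}\|p_{\hat x}'\|^2\,d\hat x=8\pi^2.$$
By Markov's inequality, $\|p_{\hat x}\|\ge d^{-C}$ for some $\hat x$. Thus $\max_{|\xi|\le k}|\hat p|$ satisfies a lower bound of the form (5.1). Since $\hat p$ is $C$-Lipschitz, $\|G_kp\|^2\gtrsim k^{-2}\max_{|\xi|\le k}|\hat p|^5$. □

Take $d=\lceil2m\rceil$, so that the error in (4.5) is at most $N^{-1/2}\|h\|_{\mathbb H}$. Lemma 5.1 then gives
$$N\|h\|^2\le m^{C_\epsilon}e^{C_\epsilon\mu}\,\mathcal E(h)\qquad(h\in\mathbb H,\ k\ge\epsilon m). \tag{5.2}$$
Together with (2.2) for $h=0$, this proves (2.3) when $k\ge\epsilon m$.

### 5.2. Narrow frequency ranges

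We work in one sector. Let $\mathcal Ff(y)=\hat f(ky)$ for $y\in B$, and
$$\mathcal L_0=-\nabla\cdot(I-xx^T)\nabla,\qquad\mathcal L=\mathcal L_0+k^2|x|^2.$$
Then $\mathcal L_0Z_j=d_j(d_j+3)Z_j$. Let $\varphi_j$ be the orthonormal eigenfunctions of $\mathcal L$ in the sector, ordered by increasing eigenvalue. They are eigenfunctions of $\mathcal F$, and the moduli $\sigma_j$ of those eigenvalues decrease with $j$ [Sle64, ZLWZ20]. Let $Q_j$ be the projection onto $\operatorname{span}\{\varphi_0,\dots,\varphi_{j-1}\}$. Projections with nonpositive index are zero.

The classical formula for the Fourier transform of a Zernike polynomial is
$$\mathcal FZ_n=(-i)^{d_n}c_ns^nE_n(s), \tag{5.3}$$
where
$$c_n=\frac{4\pi\sqrt{2d_n+3}\,k^{d_n}}{(2d_n+3)!!},\qquad E_n(s)={}_0F_1(;1+\nu_n;-k^2s/4),\qquad\nu_n=d_n+\tfrac32 .$$
Put $\tilde E_n(s)={}_0F_1(;1-\nu_n;-k^2s/4)$ and $\rho_n=c_n\eta_n$.

**Lemma 5.2.** *For $A\ge2$, $n\ge0$ and $d_j\ge1$,*
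$$\|P_{j-n}(I-Q_j)\|+\|(I-P_{j+n})Q_j\|\le2A^{1+Ak^2/d_j-n}.$$

*Proof.* Let $X_n=P_{j-n}(I-Q_j)$. Multiplication by $s$ is tridiagonal in the basis $(Z_i)$, so
$$\mathcal L_0X_n-X_n\mathcal L=-k^2P_{j-n}sX_{n-1}.$$
Since $0\le\mathcal L-\mathcal L_0\le k^2$, the spectra on the two sides of $X_n$ are separated by at least $nd_j$. The Davis–Kahan bound [DK70] gives $\|X_n\|\le k^2(nd_j)^{-1}\|X_{n-1}\|$. For $(I-P_{j+n})Q_j$ the separation is at least $4nd_j-k^2$, so the same recursion holds for $n\ge k^2/d_j$. Iterate over $n\ge Ak^2/d_j$. □

**Lemma 5.3.** *There are absolute constants $\delta,A,C_0>0$ with the following property. Let $J\ge1$, $d=d_J$ and $R=\delta d^2/k^2$, with $d/k$ sufficiently large. Then $E_J$ has no zeros in $|s|\le R$, and on this disc*
$$|E_n/E_J|+|\tilde E_nE_J|\le A^{1+|n-J|}\qquad(n\ge0). \tag{5.4}$$
*Also $|\log E_J|\le C_0k^2/d$ for $|s|\le3$, and*
$$\frac{c_nR^n}{c_JR^J}\le A^{|n-J|}\ \ (n\ge0),\qquad\frac{c_nR^n}{c_JR^J}\ge A^{-|n-J|}\ \ (0\le n\le J+d). \tag{5.5}$$

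*Proof.* Write $z=k^2s/4$ and $e_a={}_0F_1(;a;-z)$, so that $|z|\le\delta d^2$. We have
$$e_{a-1}=e_a-\frac{z}{a(a-1)}e_{a+1},\qquad\partial_ze_a=-\frac{e_{a+1}}a,\qquad\lim_{a\to\infty}e_a=1.$$
For small $\delta$, downward induction gives $|e_{a-1}/e_a-1|\le\frac12$ whenever $a\ge d/2$. For these $a$, the function $e_a$ therefore has no zeros and $|\log e_a|\le2|z|/a$. This proves the assertions about $E_J$. It also gives $|E_n/E_J|^{\pm1}\le4^{|n-J|}$ when $d_n\ge d/2$.

Let $\nu=\nu_n=v+\frac12$, where $v$ is a positive integer. Comparing the factors $|\nu-i|$ with integers gives
$$|(1-\nu)_t|\ge2^{-t}\frac{v!}{(v-t)!}\ \ (t\le v),\qquad|(1-\nu)_t|\ge2^{-t}v!\,(t-v)!\ \ (t>v).$$
In both cases $|(1-\nu)_t|\ge(\max\{\nu,t\}/C)^t$. The product formula [DLMF, 10.8.3] reads
$$E_n\tilde E_n=\sum_t\binom{2t}{t}\frac{(-z)^t}{(1+\nu)_t(1-\nu)_t}.$$
For small $\delta$ and $d_n\ge d/2$, this has modulus at most $2$. So (5.4) holds for these $n$.

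If $d_n<d/2$, then $J-n\ge d/4$. The power series give $|E_n|+|\tilde E_n|\le e^{Cd}$, and $|E_J|^{\pm1}\le e^{Cd}$. This proves (5.4) in the remaining case.

Finally, $Rc_t/c_{t-1}\simeq d^2/d_t^2$. For $n<J$ we have $\prod_{t=n+1}^J(d_t/d)\ge\prod_{t=n+1}^J(t/J)\ge e^{n-J}$. These two facts give (5.5). □

The next lemma says that the data determine the polynomial moments of $E_Jf$, and little else.

**Lemma 5.4.** *For every $K\ge C_0+1$ there are $\epsilon,C>0$ with the following property. Let $J\ge1$ and $d=d_J\ge k/\epsilon$. Put $q=1+k^2/d$, $M=d^Ce^{Cq}$ and $\Omega=E_J$. Then*
$$\|P_J\Omega f\|\le M\rho_{J-1}^{-1}\|\mathcal Ff\|+e^{-Kq}\|f\| \tag{5.6}$$
*for all $f$ in the sector, and*
$$\|(I-P_J)\Omega^{-1}v\|\le e^{-Kq}\|v\|\qquad\text{for }v\in V:=\operatorname{span}\{\varphi_j:\sigma_j\ge M\rho_J\}. \tag{5.7}$$

*Proof.* Let $\varepsilon=\frac12e^{-Kq}$, and write $M'$ for any quantity of the form $d^Ce^{Cq}$. On $[0,1]$ we have $e^{-C_0q}\le\Omega\le e^{C_0q}$. By Cauchy's estimate, $\Omega^{\pm1}$ is within $e^{C_0q}3^{-n}$ of a polynomial of degree $n$ there. Lemma 5.2 therefore provides an integer $n_0\le C_Kq$ such that
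$$\|P_J\Omega^{\pm1}(I-Q_{J+n_0})\|\le\varepsilon,\qquad\|(I-P_J)\Omega^{\pm1}Q_{J-n_0+1}\|\le\varepsilon. \tag{5.8}$$
Here $\epsilon$ is taken so small that $n_0\le d/4$ and $d^2e^{-d}\le\varepsilon$.

Let $|j-J|\le n_0$. By Lemma 5.2, $\sum_nA^{2|n-J|}|\langle\varphi_j,Z_n\rangle|\le M'$. Expand $\mathcal F\varphi_j$ using (5.3). Lemma 5.3 gives
$$|\varphi_j/\Omega|\le M'c_JR^J/\sigma_j\qquad(|s|\le R).$$
Apply (4.1) and Cauchy's estimate with radius $R-1$, and sum over the indices $i\ge J$. Since $(R/(R-1))^J\le e^{Cq}$, we obtain
$$\|(I-P_J)\Omega^{-1}\varphi_j\|\le M'\rho_J/\sigma_j. \tag{5.9}$$

For the dual estimate we use Neumann's expansion of an entire function:
$$F(s)=\sum_n\gamma_ns^nE_n(s),\qquad\gamma_n=\frac1{2\pi i}\oint F(s)\tilde E_n(s)\frac{ds}{s^{n+1}}.$$
For monomials this is [DLMF, 10.23.15]. The general case follows on $[0,1]$ by absolute convergence, since $|E_n|\le1$ there. Take $F=\Omega Z_i$ with $i<J$, and integrate over $|s|=R$. By (5.4),
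$$|\gamma_n|\le A^{1+|n-J|}(R+1)^iR^{-n}/\eta_i.$$
For small $\epsilon$ the radius $R$ is large, and $\sum_{n>J+d}|\gamma_n|\le e^{-d}$. For the other terms, (5.3) gives
$$|\langle s^nE_n,\varphi_j\rangle|=c_n^{-1}\sigma_j|\langle Z_n,\varphi_j\rangle|.$$
Use (5.5), $(1+1/R)^J\le e^{Cq}$ and $c_JR^{J-i}\eta_i\gtrsim\rho_{J-1}$. Summing over $n$ and $i$, we get
$$\|P_J\Omega\varphi_j\|\le M'\sigma_j/\rho_{J-1}+\varepsilon/d. \tag{5.10}$$

Now take $j=J+n_0$ in (5.9), and $j=J-n_0$ in (5.10) if this index is nonnegative. By (5.8), the left sides are at least $e^{-C_0q}-\varepsilon$. Since $\sigma_j$ decreases,
$$\sigma_j\le M'\rho_J\ \ (j\ge J+n_0),\qquad\sigma_j\ge\rho_{J-1}/M'\ \ (j\le J-n_0). \tag{5.11}$$

To prove (5.6), split the expansion of $f$ into the ranges $j<J-n_0$, $|j-J|\le n_0$ and $j>J+n_0$. Apply (5.11), (5.10) and (5.8), respectively.

To prove (5.7), take $M\ge dM'/\varepsilon$. By (5.11), $V$ contains no $\varphi_j$ from the third range. The first two are handled by (5.8) and (5.9). □

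*Proof of Theorem 2.1.* By Section 5.1, it suffices to prove (2.3) for $k\le\epsilon_0m$, with $\epsilon_0$ a small constant. In each sector let $J$ be the least index with $\sqrt N\rho_J\tau_J<1$. We have
$$\log(1/\rho_j)=d_j\log((d_j+1)/k)+O(d_j+1).$$
With (4.3), this shows that $d_J\ge m/4$, and that $d_J\le2m$ if $J\ge1$. Lemma 4.2 gives
$$\|\mathcal Ff\|\le\|G_kf\|\le m^C\|\mathcal Ff\|+N^{-2}\|f\|.$$

Suppose $J=0$. The bound $|\mathsf j_\ell(t)|\le t^\ell/(2\ell+1)!!$ for the spherical Bessel kernel gives $\|\mathcal F\|\le\rho_0$ on the sector. By (4.4) and (2.2),
$$\|Tf\|\lesssim\tau_0\sqrt N\|G_kf\|\le m^C\|f\|.$$

Suppose $J\ge1$. Put $C_1=C_0+1/(2b^2)$ and apply Lemma 5.4 with $K=4C_1+2$. From now on, $M$ denotes any quantity $m^Ce^{C\mu}$. Since $\Omega\omega\ge e^{-C_1q}$,
$$\langle\Omega\omega p,p\rangle\ge e^{-C_1q}\|p\|^2\qquad(p\in\operatorname{ran}P_J). \tag{5.12}$$
Given $u\in\mathbb H$ in the sector, use (4.4) to write $u=\omega p+e$, with $p\in\operatorname{ran}P_J$ and $\|e\|\lesssim\tau_J\|u\|_{\mathbb H}$. Apply (5.12), apply (5.6) to $u$, and absorb the last term of (5.6). This gives
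$$\|u\|\le M\Big(\tau_J+\frac1{\sqrt N\rho_{J-1}}\Big)\mathcal E(u)^{1/2}. \tag{5.13}$$

Next, for nonzero $v\in V$ put $p=P_J\Omega^{-1}v$. By (5.7) and (5.12), $p\ne0$ and
$$\langle v,\omega p\rangle\ge\tfrac14e^{-2C_1q}\|v\|\,\|\omega p\|.$$
By duality, the orthogonal projection from $U_J$ to $V$ is onto and has a right inverse of norm at most $M$. So for each $f$ in the sector there is $h\in U_J$ with $\|h\|\le M\|f\|$ and $f-h\perp V$. By (2.2) and (4.4),
$$\mathcal E(Tf-h)^{1/2}\le M\big(\tau_{J-1}^{-1}+\sqrt N\rho_J\big)\|f\|.$$
Insert this in (5.13) with $u=Tf-h$. Each of the four resulting products is bounded:
$$\frac{\tau_J}{\tau_{J-1}}\lesssim1,\qquad\frac{\rho_J}{\rho_{J-1}}\lesssim1,\qquad\sqrt N\rho_J\tau_J<1\le\sqrt N\rho_{J-1}\tau_{J-1}.$$
This proves (2.3).

It suffices to prove (2.4) for $k=1$, since $\mathcal E$ increases with $k$. If $J\ge1$, then (5.13) gives $\|u\|\le m^C\tau_{J-1}\mathcal E(u)^{1/2}$. If $J=0$, then $\|u\|\lesssim\tau_0\mathcal E(u)^{1/2}$. As $d_J\ge m/4$, both factors are at most $N^{-1/8+o(1)}$. □

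## 6. Proofs of theorems in Section 2.2

### 6.1. The least constrained radial source

We now take $\ell=0$. Identify a radial $f$ isometrically with the odd function $\sqrt{2\pi}\,tf(|t|)$ on $(-1,1)$. Then $U_j$ consists of $\omega$ times the odd polynomials of degree less than $2j$.

Let $\psi_j$ be the orthonormal prolate spheroidal functions on $(-1,1)$:
$$-((1-t^2)\psi_j')'+k^2t^2\psi_j=\chi_j\psi_j .$$
Let $1>\lambda_0>\lambda_1>\cdots$ be their eigenvalues for the kernel $\sin k(t-t')/(\pi(t-t'))$. For radial $f$,
$$\int_{|\xi|<k}|\hat f|^2=8\pi^3\sum_j\lambda_j\langle f,\psi_j\rangle^2. \tag{6.1}$$
We use the following estimates of Bonami and Karoui [BK17, (14), Lemma 1, Theorem 2, Proposition 2]. For $j\ge3$ and $1\le k<\pi j/2$,
$$\chi_j\ge\max\{k^2,\ j^2+k^2/6\},\qquad\Big|\log\lambda_j+(2j+1)\mathcal J\Big(\frac k{j+1/2}\Big)\Big|\le C\log j. \tag{6.2}$$
Here $\mathcal J$ is positive and decreasing on $(0,\pi/2)$, and $\log(1/x)\le\mathcal J(x)\le\frac{\pi^2}4\log\frac\pi{2x}$.

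Let $u$ minimize $\mathcal E$ among radial functions with $\|u\|=1$. A minimizer exists because $\mathbb H$ embeds compactly in $L^2(B)$. Put
$$\Lambda=\mathcal E(u),\qquad a=\log(N/\Lambda),\qquad\beta=\|u\|_{\mathbb H}^2/\Lambda\in[0,1].$$
By (2.4), $N^{1/5}\le\Lambda\lesssim N$. Let $J$ now be the least index with $\Lambda\tau_J^2\le1$, and let $d=2J$. By (4.3), $m/6\le d\le2m$.

**Lemma 6.1.** (i) *If $k\le m$, then $a\ge cm\log(m/k)-Cm$.*

(ii) *If $\mu\ge\log m$, then $a\ge c\mu-C\log m$, and there is $j_1$ with*
$$\sum_{j<j_1}\langle u,\psi_j\rangle^2\le m^Ce^{-c\mu},\qquad\chi_{j_1}\ge\max\{k^2,\ d^2+k^2/10\}. \tag{6.3}$$

*Proof.* For $h\in U_{J-1}$, (4.3) and (4.4) give $\|h\|_{\mathbb H}^2\lesssim m^{-2}\Lambda\|h\|^2$. By minimality of $\Lambda$,
$$e^{-a}\|h\|^2\le2\|G_kh\|^2\qquad(h\in U_{J-1}). \tag{6.4}$$
Choose $h\ne0$ orthogonal to $\psi_1,\psi_3,\dots,\psi_{d-5}$. Then (4.6), (6.1) and $e^{-a}\ge N^{-1}$ give
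$$e^{-a}\le m^C\lambda_{d-3}. \tag{6.5}$$
For $k\le m/7$, assertion (i) follows from (6.2). For $m/7\le k\le m$ it follows from $a\ge-C$.

For (ii), note that $k\le m^2$ and $\|G_ku\|^2\le e^{-a}$. By (4.6) and (6.1), it suffices to find $j_1$ satisfying the second condition in (6.3) and
$$e^{-a}\le m^Ce^{-c\mu}\lambda_{j_1}. \tag{6.6}$$

*Case 1: $d\ge0.8k$.* Take $j_1=d-\lceil k^2/(50d)\rceil$. Since $k^2/d\ge\mu/2$ is large, $j_1\ge0.7k$, and (6.2) gives the bound on $\chi_{j_1}$. It also gives
$$\lambda_{d-3}/\lambda_{j_1}\le m^C\exp\big(-2(d-3-j_1)\mathcal J(10/7)\big)\le m^Ce^{-c\mu}.$$
So (6.6) follows from (6.5).

*Case 2: $d<0.8k$.* Take $j_1=\lfloor2k/\pi\rfloor+1$. By (6.2), $\chi_{j_1}\ge k^2\ge d^2+k^2/10$ and $\lambda_{j_1}\ge m^{-C}$.

Let $l$ be the largest odd integer not exceeding $d/4$, and let $n=\lfloor l/4\rfloor$. Write $\mathsf P_l$ and $\mathsf T_n$ for the Legendre and Chebyshev polynomials. Following the idea of [AHS14, Theorem 3.1], define $p$ by its one-dimensional Fourier transform
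$$\hat p(\xi)=\hat{\mathsf P}_l(\xi)\,\mathsf T_n\Big(1+\frac{l^2}{8k^2}-\frac{l^2}{8\xi^2}\Big).$$
Then $p$ is a combination of iterated primitives of $\mathsf P_l$, of even orders at most $2n$. Hence it is supported in $[-1,1]$, where it is an odd polynomial of degree at most $3d/8$.

We have $|\hat{\mathsf P}_l|=2|\mathsf j_l|\le2\min\{1,(2|\xi|/l)^l\}$. The Chebyshev factor has modulus at most $1$ for $l/4\le|\xi|\le k$, and at most $(l/(2|\xi|))^{2n}$ for $|\xi|<l/4$. Thus $|\hat p|\le2$ on $[-k,k]$.

For $|\xi|\ge2k$, the Chebyshev factor is at least $\frac12(1+l/(4k))^n\ge\frac12e^{c\mu}$. Also $|\xi\mathsf j_l(\xi)|=|\cos\xi|+O(l^2/\xi)$ for $\xi\ge l^2$. Hence $\|p\|\ge m^{-C}e^{c\mu}$, and (4.6) gives $\|G_kp\|\le m^Ce^{-c\mu}\|p\|$. By (4.2), $\operatorname{dist}(p,U_{J-1})\le e^{-\mu}\|p\|$. Now (6.4) gives (6.6). □

The components of $u$ near degree $d$ are the ones that the prior penalizes at the scale $\Lambda$. We show next that they are exponentially small in $L^2$.

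**Lemma 6.2.** *If $\mu\ge\log m$, then $\operatorname{dist}(u,U_{J-3})\le m^Ce^{-c\mu}$.*

*Proof.* Let $r=\lceil\epsilon\mu\rceil$. The small constant $\epsilon$ is fixed at the end, and $\delta,\delta_1,c_1,c_2,c_3$ below do not depend on it. By (4.4), $\operatorname{dist}(u,U_{J+r})\lesssim(C/m)^r$. By (4.2), for large $N$ there is an odd polynomial $p$ of degree at most $D=d+4r$ with $\|u-p\|\le e^{-\mu}$. In particular, $\|p\|_\infty\lesssim m$.

*Step 1: $p$ is small near the origin.* For $j\ge j_1$ put $\zeta_j=\sqrt{\chi_j}-d$. By (6.3),
$$\zeta_j\ge\frac{k^2}{20\sqrt{\chi_j}},\qquad\zeta_j\ge c_1\mu,\qquad\zeta_j\ge j-d. \tag{6.7}$$
The function $y(\theta)=\sqrt{\cos\theta}\,\psi_j(\sin\theta)$ satisfies
$$y''+\Big(S+\frac14+\frac1{4\cos^2\theta}\Big)y=0,\qquad S=\chi_j-k^2\sin^2\theta.$$
For a small $\delta\le1/4$ we have $S=\chi_j(1+O(\delta^2))$ on $|\theta|\le4\delta$. The Liouville–Green theorem [Olv74, Chapter 6, Theorem 11.1] gives solutions
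$$y_\pm=(\chi_j/S)^{1/4}\exp\Big(\pm i\int_0^\theta\sqrt S\Big)\big(1+O(\chi_j^{-1/2})\big)$$
on the square $|\operatorname{Re}\theta|,|\operatorname{Im}\theta|\le\delta$. The theorem applies because $\operatorname{Im}\int\sqrt S$ is monotone on the segments from $\pm3i\delta$ to points of the square, and the error-control function has variation $O(\chi_j^{-1/2})$ on them.

Write $y=\alpha_+y_++\alpha_-y_-$. On $(-\delta,\delta)$ the solutions $y_\pm$ have norms $\simeq1$ and inner product $O(\chi_j^{-1/2})$. Since $y$ has norm at most one, $|\alpha_\pm|\lesssim1$.

We have $|p(\sin\theta)|\le\|p\|_\infty e^{D|\operatorname{Im}\theta|}$ and $\sqrt S=\sqrt{\chi_j}+O(\delta^2k^2/\sqrt{\chi_j})$. For small $\delta$ and $\epsilon$, (6.7) therefore gives
$$|y_\pm(\theta)p(\sin\theta)|\lesssim me^{-\zeta_j|\operatorname{Im}\theta|/2}\qquad\text{when }\pm\operatorname{Im}\theta\ge0 .$$
Define $\phi(\sin\theta)=e^{-c_1\mu\theta^2}p(\sin\theta)$ for $|\theta|<\delta$, and $\phi=0$ elsewhere. Then
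$$\langle\psi_j,\phi\rangle=\int_{-\delta}^\delta y(\theta)\sqrt{\cos\theta}\,e^{-c_1\mu\theta^2}p(\sin\theta)\,d\theta .$$
For the term containing $y_+$, move the contour to the other three sides of the upper half of the square. For $y_-$ use the lower half. Since $c_1\mu|\operatorname{Im}\theta|^2\le\zeta_j|\operatorname{Im}\theta|/4$,
$$|\langle\psi_j,\phi\rangle|\lesssim m\big(\zeta_j^{-1}e^{-c_1\delta^2\mu}+e^{-\delta\zeta_j/4}\big)\lesssim m\zeta_j^{-1}e^{-c\mu}.$$
By (6.7), $\sum_{j\ge j_1}\zeta_j^{-2}\lesssim m$. Expand $\langle p,\phi\rangle$ in the basis $(\psi_j)$, and use (6.3) for $j<j_1$. This gives
$$\int_{-\delta}^{\delta}e^{-c_1\mu\theta^2}p(\sin\theta)^2\cos\theta\,d\theta=\langle p,\phi\rangle\le m^Ce^{-c_2\mu}.$$
Choose $\delta_1\le\delta$ with $c_1\delta_1^2\le c_2/2$. Nikolskii's inequality yields $|p(t)|\le m^Ce^{-c_2\mu/4}$ for $|t|\le\sin\delta_1$.

*Step 2: the top coefficients of $p$ are small.* Write $p=\sum_ip_i\mathsf T_i$, and consider the polynomial
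$$\Phi(z)=z^Dp\big((z+z^{-1})/2\big)=\tfrac12\sum_ip_i(z^{D+i}+z^{D-i}).$$
It is $O(m)$ on the unit circle. By Step 1 it is at most $m^Ce^{-c_2\mu/4}$ on an arc of fixed length. The two-constants theorem gives $|\Phi|\le m^Ce^{-c_3\mu}$ for $|z|\le\frac12$. Hence
$$|p_{D-i}|\le2^{i+1}m^Ce^{-c_3\mu}.$$
Fix $\epsilon$ so small that $2^{8r}\le e^{c_3\mu/2}$ and $4r<d$. Deleting the top $8r$ coefficients changes $p$ by at most $m^Ce^{-c_3\mu/2}$. It leaves an odd polynomial of degree at most $d-4r$. By (4.2), that polynomial is within $e^{-\mu}$ of $U_{J-r}\subset U_{J-3}$. □

### 6.2. Choice of the noise levels

*Proof of Theorem 2.2.* We attach the index $N$ to $u,a,\beta$ when needed. Call $N$ *good* if $\beta_N\ge(\log N)^{-2}$.

*Step 1: (2.5) holds at good $N$ with $\mu/\log m$ large.* Let $h$ be the $L^2$ projection of $u$ onto $U_{J-3}$, and put $f=u-h$. Lemma 6.2 gives $\|f\|\le e^{-c\mu}$. By (4.3) and (4.4),
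$$\|h\|_{\mathbb H}\le Cm^{-3}\sqrt\Lambda\le\tfrac12\|u\|_{\mathbb H}.$$
In particular $\|f\|_{\mathbb H}\lesssim\sqrt N$. The Euler–Lagrange equation for $u$ is $\mathcal E(v,u)=\Lambda\langle v,u\rangle$ for radial $v\in\mathbb H$. Take $v=f-Tf$ and use (2.1):
$$\Lambda\langle f-Tf,u\rangle=\langle f,u\rangle_{\mathbb H}\ge\tfrac12\|u\|_{\mathbb H}^2=\tfrac12\beta\Lambda .$$
Thus $\|Tf\|\ge\beta/2-\|f\|\ge\frac14(\log N)^{-2}$.

*Step 2: $a_N$ can grow only through good integers.* Use $u_N$ as a competitor at level $N-1$. Since $k(N-1)\le k(N)$,
$$e^{-a_{N-1}}\le e^{-a_N}\Big(1+\frac{\beta_N}{N-1}\Big).$$
The series $\sum N^{-1}(\log N)^{-2}$ converges. So, for large $N'<N''$,
$$a_{N''}\le a_{N'}+1\quad\text{if no good integer lies strictly between }N'\text{ and }N''. \tag{6.8}$$
We shall also use $a_N\le\log N$, and the following consequence of (5.2):
$$a\le C_\epsilon(\mu+\log m)\qquad\text{if }k\ge\epsilon m. \tag{6.9}$$
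Call a good integer *high* if $k(N)\ge m_N$, and *low* otherwise.

*Step 3: $\mu_N/\log m_N$ is unbounded on good integers.* Suppose instead that $\mu_N\le K\log m_N$ on them. At high integers, (6.9) gives $a_N\le K'\log m_N$. At large low integers we have $k(N)^2\le Km_N\log m_N$, and Lemma 6.1(i) gives $a_N\ge c\log N$. By (6.8), the next good integer after a large high one is again high.

Let $N\to\infty$ along a sequence with $\mu_N/\log m_N\to\infty$. By Lemma 6.1(ii), $a_N/\log m_N\to\infty$. By (6.8), the last good integer $N^-$ before $N$ exists, tends to infinity, and is low.

Let $N^+$ be the first good integer after $N$. If it were low, then $c\log N^+\le a_{N^+}\le\log N+1$. This would give
$$k(N)^2\le k(N^+)^2\le CKm_N\log m_N,$$
contrary to the choice of $N$. So $N^+$ is high, and hence so are all later good integers. This contradicts the fact that the low integers $N^-$ tend to infinity.

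*Step 4: the last assertion.* Suppose that $\limsup\mu_N/m_N>0$, but $\mu_N=o(m_N)$ along good integers. By (6.9) and Lemma 6.1(i), $a_N/m_N$ tends to $0$ along high integers and to $\infty$ along low ones. Again, the next good integer after a large high one is high.

Along a sequence with $\mu_N\ge\epsilon m_N$, Lemma 6.1(ii) and (6.9) bound $a_N/m_N$ above and below by positive constants. By (6.8), $N^-$ tends to infinity and is low, while $N^+$ is high. This is the same contradiction as in Step 3. □

## 7. Proofs of theorems in Section 3

*Proof of Theorem 3.1.* By Gaussian conjugacy [KvdVvZ11, Proposition 3.1], the posterior is Gaussian, with covariance $\Sigma$ given by
$$\langle\Sigma g,g\rangle=\sup\{\langle h,g\rangle^2:\mathcal E(h)\le1\}.$$
Its mean is $Tf_0$ plus a centered Gaussian variable with covariance $N\Sigma G_k^*G_k\Sigma\le\Sigma$. So the left side of (3.1) is at most $2\operatorname{tr}\Sigma$.

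By (2.4), each eigenvalue of $\Sigma$ is at most $N^{-1/5}$. It is also at most the corresponding eigenvalue of the prior covariance. By Lemma 4.1, the square roots of the prior eigenvalues are summable. Hence $\operatorname{tr}\Sigma\lesssim N^{-1/10}$, which proves (3.1).

Let $d=\lfloor m/20\rfloor$, and let $p$ be the projection of $f_0$ onto $\mathcal P_d$. By (4.2) and Lemma 4.1 there is $h\in\omega\mathcal P_{2d}$ with
$$\|p-h\|\le N^{-1/40+o(1)}\|f_0\|,\qquad\|h\|_{\mathbb H}\le N^{1/20+o(1)}\|f_0\|.$$
By (2.2) and (2.4), $\|Th-h\|\le N^{-1/10}\|h\|_{\mathbb H}$. Now use
$$\|Tf_0-f_0\|\le(1+\|T\|)\|f_0-h\|+\|Th-h\|.$$
Since $\|T\|\le m^Ce^{C\mu}=N^{o(1)}$ uniformly in $k$, this and (3.1) give (3.2). □

*Proof of Theorem 3.2.* Condition (3.3) is equivalent to $\mu_N=O(\log m_N)$. For smooth $f_0$, the distance to $\mathcal P_d$ decays faster than every power of $d$. So (3.3) implies consistency, by (3.2).

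Suppose (3.3) fails, and take $\mathcal N$, $f_N$ and $c$ from Theorem 2.2. By (4.5), $f_N$ differs from its Taylor polynomial of degree $\lceil3m_N\rceil$ by at most $N^{-1/2}$ on $|z|\le2$. The inequalities of Markov and Nikolskii then give, for each $r$,
$$\|f_N\|_{C^r(\overline B)}\le C_rm_N^{2r+3}e^{-c\mu_N}. \tag{7.1}$$

Let $S_N=e^{-c\mu_N/2}T_N$ for $N\in\mathcal N$. Assume that these maps are equicontinuous from $\mathcal D$ to $L^2(B)$. Then $\|S_Nf\|\le C\|f\|_{C^r}$ on $\mathcal D$ for some $r$. By approximation, this also holds for every $f\in C^\infty(\overline B)$ whose $r$-jet vanishes on $\partial B$.

Any smooth radial $f$ has the same $r$-jet on $\partial B$ as some $h$ in the fixed finite-dimensional space $U_{r+1}$, with
$$\|h\|_{C^r}+\|h\|_{\mathbb H}\le C_r\|f\|_{C^r}.$$
By (2.2), $\|T_Nh\|\lesssim\|h\|_{\mathbb H}$. Hence $\|S_Nf\|\le C\|f\|_{C^r}$ for all smooth radial $f$. Taking $f=f_N$ contradicts (2.5) and (7.1), because $\mu_N/\log m_N\to\infty$.

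By the Banach–Steinhaus theorem, $\sup_{\mathcal N}\|S_Nf_0\|=\infty$ on a residual subset of $\mathcal D$. For such $f_0$, (3.1) and Chebyshev's inequality give (3.4), with $c/2$ in place of $c$. □

*Proof of Theorem 3.3.* If $f_0$ is real-analytic near $\overline B$, its distance to $\mathcal P_d$ decays exponentially in $d$. So $\mu_N=o(m_N)$ implies consistency, by (3.2).

Otherwise take $\mathcal N$ as in Theorem 2.2, with $\mu_N\ge\epsilon m_N$ on it. Let $\mathcal O_\varrho$ be the Banach space of bounded holomorphic functions on the complex $\varrho$-neighborhood of $\overline B$ that are real at real points.

The Taylor polynomial of $f_N$ used above is a polynomial of degree $O(m_N)$ in $s=z\cdot z$. For $\varrho\le1$, this variable stays within $3\varrho$ of $[0,1]$. The Bernstein–Walsh inequality gives
$$\|f_N\|_{\mathcal O_\varrho}\le m_N^C\exp\big(C\sqrt\varrho\,m_N-c\mu_N\big).$$
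For small $\varrho$, (2.5) shows that the operators $S_N:\mathcal O_\varrho\to L^2(B)$ have unbounded norms. The Banach–Steinhaus theorem and (3.1) complete the proof. □

## References

[AHS14] B. Adcock, A. C. Hansen, and A. Shadrin. A stability barrier for reconstructions from Fourier samples. *SIAM J. Numer. Anal.*, 52:125–139, 2014. arXiv:1210.7831.

[ALS13] S. Agapiou, S. Larsson, and A. M. Stuart. Posterior contraction rates for the Bayesian approach to linear ill-posed inverse problems. *Stochastic Process. Appl.*, 123:3828–3860, 2013.

[ASZ14] S. Agapiou, A. M. Stuart, and Y.-X. Zhang. Bayesian posterior contraction rates for linear severely ill-posed inverse problems. *J. Inverse Ill-Posed Probl.*, 22:297–321, 2014.

[BLT10] G. Bao, J. Lin, and F. Triki. A multi-frequency inverse source problem. *J. Differential Equations*, 249:3443–3465, 2010.

[BK17] A. Bonami and A. Karoui. Spectral decay of time and frequency limiting operator. *Appl. Comput. Harmon. Anal.*, 42:1–20, 2017. Numbering follows the longer preprint *Spectral decay of the sinc kernel operator and approximations by prolate spheroidal wave functions*, arXiv:1012.3881.

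[CIL16] J. Cheng, V. Isakov, and S. Lu. Increasing stability in the inverse source problem with many frequencies. *J. Differential Equations*, 260:4786–4804, 2016.

[DK70] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7:1–46, 1970.

[DF86] P. Diaconis and D. Freedman. On the consistency of Bayes estimates. *Ann. Statist.*, 14:1–26, 1986.

[DLMF] *NIST Digital Library of Mathematical Functions.* https://dlmf.nist.gov.

[GvdVY20] S. Gugushvili, A. van der Vaart, and D. Yan. Bayesian linear inverse problems in regularity scales. *Ann. Inst. Henri Poincaré Probab. Stat.*, 56:2081–2107, 2020.

[HG10] T. Hrycak and K. Gröchenig. Pseudospectral Fourier reconstruction with the modified inverse polynomial reconstruction method. *J. Comput. Phys.*, 229:933–946, 2010.

[IN20] M. Isaev and R. G. Novikov. Hölder-logarithmic stability in Fourier synthesis. *Inverse Problems*, 36:125003, 2020. arXiv:2005.01414.

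[KvdVvZ11] B. T. Knapik, A. W. van der Vaart, and J. H. van Zanten. Bayesian inverse problems with Gaussian priors. *Ann. Statist.*, 39:2626–2657, 2011.

[KSZ24] P.-Z. Kow, M. Salo, and S. Zou. Increasing resolution and instability for linear inverse scattering problems. arXiv:2404.18482, 2024.

[KW25] P.-Z. Kow and J.-N. Wang. Frequency dependent contraction rates for the Bayesian method to the inverse source problem. Preprint, April 2025.

[Olv74] F. W. J. Olver. *Asymptotics and Special Functions.* Academic Press, 1974.

[PD05] R. B. Platte and T. A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM J. Numer. Anal.*, 43:750–766, 2005.

[Ray13] K. Ray. Bayesian inverse problems with non-conjugate priors. *Electron. J. Stat.*, 7:2516–2549, 2013.

[Sei80] T. I. Seidman. Nonconvergence results for the application of least-squares estimation to ill-posed problems. *J. Optim. Theory Appl.*, 30:535–547, 1980.

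[Sle64] D. Slepian. Prolate spheroidal wave functions, Fourier analysis and uncertainty. IV. *Bell System Tech. J.*, 43:3009–3057, 1964.

[vdVvZ11] A. W. van der Vaart and J. H. van Zanten. Information rates of nonparametric Gaussian process methods. *J. Mach. Learn. Res.*, 12:2095–2119, 2011.

[ZLWZ20] J. Zhang, H. Li, L.-L. Wang, and Z. Zhang. Ball prolate spheroidal wave functions in arbitrary dimensions. *Appl. Comput. Harmon. Anal.*, 48:539–569, 2020.
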